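# The Majority Vote Can Drive Learning Vector Quantization from Near-Zero Error to Chance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Baras and LaVigna proposed that the decisions of the Voronoi vectors in Learning Vector Quantization (LVQ) be recomputed by majority vote during training. They argued that this improves convergence and leads to the Bayes error.

In this paper, we show that the vote can destroy a classifier which the unmodified algorithm preserves. We construct two smooth, compactly supported densities on the line with zero Bayes error. For every large $k$ we exhibit initial codebooks of $k$ vectors whose cells meet the support in sets of diameter $O(1/k)$. With fixed decisions, the error remains $O(1/k)$ forever. With the vote, the vectors converge to a stable equilibrium whose error is as close to $1/2$ as we please. If the densities may be unbounded, the error also rises to nearly $1/2$ when the initial vectors are random observations, again for all large $k$. The results hold with high probability when the training set is large enough and the steps are small enough, depending on $k$.

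## 1 Introduction

LVQ (Kohonen [1986]) represents a classifier by a list of labeled vectors, called a codebook. A training observation attracts the nearest vector if their labels agree and repels it otherwise. One would like to know whether the vectors converge, and whether the classifier they converge to is good.

The first question was studied in (Baras & LaVigna [1990]), where LVQ is treated as a stochastic approximation and shown to converge locally to the stable equilibria of an ordinary differential equation (ODE). That paper observes that wrongly labeled vectors may diverge, and proposes to relabel each vector by the majority vote in its cell. It gives a heuristic argument that, when the cells are small, the modified algorithm approximately descends a quantization cost. Its argument for convergence to the Bayes error, however, is carried out with the learning iterations turned off.

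The untrained classifier is now well understood; see (Devroye, Györfi & Lugosi [1996]) for background. If the vectors are $k$ independent observations and the vote uses $N$ others, its error converges to the Bayes error for every distribution as $k\to\infty$ and $k/N\to0$ (Györfi & Weiss [2021]). Without labels, the learning rule is a stochastic gradient method with a general convergence theory (Dasgupta, Mahajan & So [2022]). With labels, learning curves have been computed for two vectors and Gaussian data (Biehl, Ghosh & Hammer [2007]). These results do not say whether training preserves a good classifier.

Since the vote gives every cell its best decision, it is natural to expect that it can only help. We make the following contributions, in the regime where $k$ is fixed first and the steps are then taken small and the sample large.

- We separate the two algorithms on one scalar problem with smooth, compactly supported densities. From the same specially chosen fine codebooks, plain LVQ keeps an error near zero and the modified algorithm ends near $1/2$.
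- We show that this is a failure of the limit and not of convergence. The modified algorithm converges to a locally asymptotically stable equilibrium.
- We show, for compactly supported but possibly unbounded densities, that random initialization fails for all large $k$. Thus training can spoil the consistent classifier of Györfi and Weiss.

The main tool is a chain of ever lighter clusters, each of which can pull vectors out of the heavier one before it. The vote relabels each vector as it passes, so the process can repeat until the heaviest cluster is empty.

## 2 Description of the Algorithm

The observations are scalar. There are two patterns, with densities $p_1,p_2$ and priors $\pi_1,\pi_2$. Put $q=\pi_2p_2-\pi_1p_1$. In our examples $p_1p_2=0$, so $q$ determines the problem and the Bayes error is zero.

We list the vectors in order, $\theta_1\le\dots\le\theta_k$. The cell of $\theta_r$ is $V_r=(m_{r-1},m_r]$, where $m_r=(\theta_r+\theta_{r+1})/2$, $m_0=-\infty$ and $m_k=\infty$.

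The *training law* is either the true law or the empirical law of a sample from it. At step $n$ an observation $x_n$ is drawn independently from the training law, and the vector whose cell contains it is replaced by

$$\theta_r\pm\alpha_n(x_n-\theta_r). \tag{1}$$

The sign is positive if the decision of $\theta_r$ agrees with the pattern of $x_n$. The list is then sorted.

The initial decisions are given by the majority vote in each cell under the training law, with ties broken arbitrarily. In the *plain* algorithm each vector keeps its decision. In the *modified* algorithm the vote is repeated after every step. Let $L_n$ be the true error probability after $n$ steps.

A *$\delta$-run* is a run in which $\alpha_n>0$, $\sum\alpha_n=\infty$, $\sum\alpha_n^2\le\delta$, and the training and true laws differ by at most $\delta$ on every interval, for each pattern. By the Glivenko–Cantelli theorem, the last condition holds almost surely for all large samples. An event holds *in the limit $\delta\to0$* if, for fixed $k$, its probability tends to one uniformly over $\delta$-runs.

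**Theorem 1** *For every $\gamma>0$ there are compactly supported $C^\infty$ densities on the line and priors, with Bayes error zero, and a constant $C$ with the following property. For every large $k$ there is a nonempty open set of initial codebooks such that:*

*(a) the vectors lie in the support, and each cell meets the support in a set of diameter at most $C/k$;*

*(b) in the limit $\delta\to0$, the plain algorithm has $L_n\le C/k$ for all $n$;*

*(c) in the limit $\delta\to0$, the modified algorithm converges to a locally asymptotically stable equilibrium of the ODE for its training law, and $L_n\ge\frac12-\gamma$ for all large $n$.*

**Theorem 2** *For every $\gamma>0$ there are compactly supported densities on the line, not necessarily bounded, and priors, with Bayes error zero and the following property. Let the initial vectors be $k$ independent observations. Outside an event whose probability tends to zero as $k\to\infty$, the initial codebook is such that, in the limit $\delta\to0$, the modified algorithm has $L_n\ge\frac12-\gamma$ for all large $n$.*

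## 3 The Associated ODE

This section adapts standard arguments for stochastic approximation with discontinuous drift (Benaïm, Hofbauer & Sorin [2005]). The drift of the modified algorithm is

$$v_r=\operatorname{sign}(M_r)\int_{V_r}(x-\theta_r)q(x)\,dx,\qquad M_r=\int_{V_r}q(x)\,dx, \tag{2}$$

where $\operatorname{sign}(0)$ may be any number in $[-1,1]$. Replacing $q$ by $-q$ does not change (2). Multiplying $q$ by a positive constant only rescales time.

A *mean path* is an ordered, locally Lipschitz path which satisfies, almost everywhere,

$$\dot\theta_r=v_r+\psi_{r-1}-\psi_r. \tag{3}$$

Here $\psi_0=\psi_k=0$, $\psi_r\ge0$, and $\psi_r=0$ unless $\theta_r=\theta_{r+1}$.

Thus $\dot\theta_r\ge v_r$ if $\theta_r<\theta_{r+1}$, and $\dot\theta_r\le v_r$ if $\theta_{r-1}<\theta_r$. The common velocity of a block of coincident vectors is at least the drift of its last member and at most the drift of its first. If the cells of the block meet only one pattern, the first drift is nonpositive and the last is nonnegative, so all vanish and $\dot\theta_r=v_r$.

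**Lemma 1** *Let $q$ have compact support. Fix an initial codebook and a horizon $t^*$, and interpolate the modified algorithm on the time scale $\sum\alpha_n$. As $\delta\to0$, its uniform distance on $[0,t^*]$ from the set of mean paths with that initial value tends to zero in probability.*

**Proof:** By (1) the vectors remain bounded on $[0,t^*]$. By Doob's inequality the accumulated martingale noise tends uniformly to zero in probability. The integrals in (2) change by $O(\delta)$ under the training law.

Sorting lowers $\theta_1+\dots+\theta_r$ by an amount between $0$ and $O(\alpha_n)$, and does so only if $\theta_{r+1}-\theta_r=O(\alpha_n)$. Along any sequence of paths whose noise and $\delta$ tend to zero, extract a uniform limit of the paths and weak-* limits of the signs and sorting rates. The limit satisfies (3). ∎

Let $A_r\le B_r$ be nondecreasing sequences, and consider the condition

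$$\theta_r<A_r\ \Rightarrow\ v_r\ge0,\qquad \theta_r>B_r\ \Rightarrow\ v_r\le0. \tag{4}$$

By the remark on blocks, a mean path keeps the bounds $A_r\le\theta_r\le B_r$ as long as (4) holds for small violations.

**Lemma 2** *Suppose the drift under the training law satisfies (4) within distance $\sigma$ of the box $\prod[A_r,B_r]$. A $\delta$-run that is at distance $\sigma'<\sigma$ from the box at a given step stays within distance $\sigma$ forever, except with probability $(\sigma'^2+O(\delta))/\sigma^2$.*

**Proof:** Let $\Phi$ be the squared distance to the box. Sorting does not increase $\Phi$. By (4), the conditional expected increment of $\Phi$ before exit is at most $O(\alpha_n^2)$. Apply optional stopping. ∎

## 4 The Pattern Densities

The function $q$ is a sum of *stages* $j=1,2,\dots$, placed from left to right. Each stage has its own origin and its own units of length and mass. Its unit of time is the reciprocal of its unit of mass. A *bump* is a smooth symmetric function of one sign, positive or negative on the interior of a short interval and zero elsewhere.

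### 4.1 One Stage

A stage has parameters $Q,\lambda,K$. We require $\lambda_j\le10^{-4}$ and $Q_{j+1}\le\min(Q_j,1/100)$. The number $Q_1$ will be large. The *sites* of a stage are as follows.

| Name | Position | Mass |
|---|---|---|
| gate | $z_0=0$ | $-Q$ at $-\varepsilon$, and $Q+\beta$ at $\varepsilon$ |
| ramp | $z_1<\dots<z_I$ in $(0,1)$ | positive, increasing |
| anchor | $1$ | $1$ |
| bait | $3$ | $b$ |
| queue | $6.5=y_1<\dots<y_J<11$ | positive, increasing |
| exit | $11$ | $\lambda$ |

The gate consists of two bumps and has net mass $\beta>0$. Every other site carries one bump. The choices are made in this order.

1. The spacings of $y_1,\dots,y_J,11$ increase strictly and are at most $Q_{j+1}/100$. At least $K$ queue sites exceed $10$, and none equals $10$. Choose $\eta>0$ so that $10\eta$ is less than each spacing, each difference of consecutive spacings, and each $|y_i-10|$. Also take $\eta_j\le\eta_{j-1}$.
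2. Each site from $y_J$ back to the bait has $\eta/100$ times the mass of the next site. This defines $b$.
3. The spacings of $z_0,\dots,z_I,1$ increase strictly and are at most $\eta b/100$. Choose $\zeta>0$ so that $10\zeta$ is less than each spacing and each difference of consecutive spacings.
4. The mass of $z_I$ is $\zeta b/100$. Each earlier mass, including $\beta$, is at most $\zeta/100$ times the next. The mass $\nu$ of $z_1$ is subject to one further smallness condition in Section 5.4.
5. After these choices have been made for all stages, take $\varepsilon_j$ sufficiently small in terms of the parameters of stages $j-1$ and $j$. The bumps have half-width at most $\min(\varepsilon_j^2,\varepsilon_{j+1}^2/2)$.

We write $w$ for the half-width of the bump under discussion. Constants in $O(\cdot)$ in Sections 4 and 5 depend on neither the $\varepsilon_j$ nor $k$.

### 4.2 Joining the Stages

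The gate, ramp, anchor and bait form the *head* of the stage. Let $\mu$ be its signed mass and $\bar x$ its signed centroid. Then

$$1\le\mu\le1.01,\qquad 1+1.9b\le\bar x\le1+3b.$$

For $j\ge2$, stage $j$ has half the length unit of stage $j-1$ and the opposite sign. We scale and place it so that, in its coordinates,

$$\text{the exit of stage } j-1 \text{ has mass } -\mu \text{ and center } -\bar x. \tag{5}$$

The stages accumulate at a finite point. We normalize $\int|q|=1$. Each bump of the first gate then has probability at least $Q_1/(2Q_1+2)$.

The purpose of (5) is the following. A vector at the previous exit and a vector at $\bar x$ have their midpoint between the two gate bumps. Each is attracted by one bump, and the attractions balance, so the midpoint stays in place while both vectors move. A very weak force therefore releases a force of order $Q$.

### 4.3 The Drift Toward a Site

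Put $\operatorname{tol}(s)=\zeta$ for sites $s\le1$ and $\operatorname{tol}(s)=\eta$ for $s>1$. Let $s\ne0$ be a site of mass $\nu_s$.

Suppose a cell contains the bump at $s$, all or none of the gate, and no mass of another stage. If $s>1$, suppose also that the cell misses the anchor or that $\theta_{r-1}\ge z_I-2\zeta$. Then

$$\theta_r\le s-\operatorname{tol}(s)\quad\Longrightarrow\quad v_r\ge\tfrac12\operatorname{tol}(s)\,\nu_s. \tag{6}$$

Indeed, the vote is positive and the bump at $s$ contributes at least $\operatorname{tol}(s)\nu_s$. The earlier sites other than the anchor have total mass at most $\operatorname{tol}(s)\nu_s/90$ and lie within distance $12$. A point of the anchor in the cell is at least as close to $\theta_r$ as to $\theta_{r-1}$, so the anchor pulls back by at most $\eta b/50$.

## 5 Motion of the Voronoi Vectors

All initial vectors lie in bumps. We use three kinds of initial occupancy. A stage is

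- *full* if each of its bumps contains a vector;
- *sparse* if it has exactly two vectors, one in the anchor and one in the bump at $y_J$;
- *roomy* if $K\ge k$ and its vectors lie in the gate, anchor and exit, with at least one in each of the last two.

Throughout this section, stages $1,\dots,\ell-1$ are full or sparse, and stage $\ell$ is sparse or roomy. Stage $\ell+1$ has between $1$ and $K_{\ell+1}$ vectors, all in its anchor. There are no other vectors. We describe every mean path from such a codebook.

### 5.1 Placements

A *placement* for a stage assigns sites $c_1\le\dots\le c_p$ to its vectors. Put $c_{p+1}=\infty$, and let $s^+$ be the site after $s$. Entry $r$ may *advance* from $s<11$ to $s^+$ if $c_{r+1}>s^+$, subject to two further restrictions:

- from the bait, we require $c_{r+1}>10$;
- from the anchor, we require a predecessor with $c_{r-1}\ge z_I$.

All our placements have $c_1\le1$ and $c_p\ge y_J$. Each entry beyond $1$ has a predecessor at least $z_I$. If a site other than $0$ is repeated, the preceding site is occupied. Advances preserve these properties and create no repetitions. Hence, if there are $D$ sites, any sequence of advances has length at most $D^2$.

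A placement is *settled* if no advance is possible. Then $c_p=11$, and the entries beyond the bait occupy consecutive sites. There are two cases.

- The bait is vacant. Then exactly one entry lies before the queue, and it equals $1$. We call the placement *primed*.
- The bait is occupied. Then all sites beyond $10$ are occupied, so $p>K$. We call the placement *congested*.

A settled placement is *loaded* if $c_{p-1}\ge y_J$. The only one that is not loaded is $(1,11)$, which is primed.

Each stage $j\le\ell$ carries a *lower placement* $c$, a settled *target* $c^*$, and a list of advances leading from $c$ to $c^*$. Initially $c$ records the sites of the vectors. In a roomy stage, we instead assign the anchor vectors distinct consecutive sites ending at $1$, and the exit vectors distinct consecutive sites ending at $11$. We call a stage primed, congested or loaded according to its target. A roomy stage is always primed.

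For $j\ge2$, gate $j$ is *closed* while the midpoint of the last vector of stage $j-1$ and the first vector of stage $j$ is below $-2\varepsilon$. It *opens* when that midpoint reaches $-2\varepsilon$. For $j\le\ell$, it is *enabled* if stage $j-1$ is loaded and stage $j$ is primed.

At an opening we reassign the last vector of stage $j-1$ to stage $j$. We delete its old entries, give it the entry $0$, and extend both lists of advances until the targets are settled. Its travel to $0$ is called a *passage*.

We shall maintain the bounds

$$c_r-\operatorname{tol}(c_r)\le\theta_r\le c_r^*+\operatorname{tol}(c_r^*), \tag{7}$$

with these adjustments.

- The upper bound is $\zeta/8$ at the gate and $\bar x+\varepsilon$ at the anchor of a primed stage.
- The upper bound at the exit is $11+w$ in a loaded stage and $11-\eta^2/20$ otherwise.
- Vectors that began in the exit of a full stage have lower bound $11-w$ until they leave the stage.
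- In a roomy stage, all vectors but the first have upper bound $11+w$.
- In stage $\ell+1$, all upper bounds are $1+\zeta$. The last vector has lower bound $0.9$, and the others have lower bounds $z_1-\zeta,z_2-\zeta,\dots$.

During a passage, the lower bounds of the two vectors that opened the gate are suspended. Changes of target never lower an upper bound.

**Proposition** *There is a time $t^*$, independent of the mean path, by which all passages have ended, $c=c^*$ in every stage, no gate is enabled, and the bounds (7) hold.*

The proof occupies Sections 5.2–5.6. Their assertions are proved together, up to the first time at which one of them would fail.

### 5.2 Persistence of the Bounds

We check (4), leaving the lower bound at the gate to Section 5.4. Apart from a vector in passage, the cells of stage $j\le\ell$ contain only mass of that stage.

*Lower bounds.* Let $c_r\ne0$. If $c_{r-1}$ equals $c_r$ or the preceding site, a vector just below its bound has no mass to its left in its cell. Otherwise $c_{r+1}>c_r$, the cell contains the bump at $c_r$, and (6) applies.

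*Upper bounds.* Since $c^*$ is settled, a vector just above an ordinary upper bound has its right midpoint before the next bump. For the bait, this uses $c_{r+1}^*<10-10\eta$. Thus all the mass in its cell lies to its left. Either this mass is positive throughout, or it includes part of the negative gate bump and all of the positive one. In the second case the net mass is at least $\beta$, and $v_r\le-\beta\theta_r+O(\varepsilon)<0$. The same argument covers the bounds $\zeta/8$ and $11+w$.

If the first vector $R$ of the stage lies in $[1,1.5]$, its cell contains the whole head except possibly some positive mass to its right, and contains nothing else. Therefore

$$\dot R\le\mu(\bar x-R). \tag{8}$$

This gives the bound $\bar x+\varepsilon$. In a stage that is not loaded, the last cell contains $y_J$. Above $11-\eta^2/20$, the drift is then at most $\lambda\eta^2/20-9\lambda\eta^2/100<0$.

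*Stage $\ell+1$.* Only the last vector needs a new argument, since its cell contains all later stages. Just below $0.9$ the anchor contributes at least $0.1$. The remaining contribution is at most $75\lambda$ in absolute value, and the vote is positive.

Just above $1+\zeta$, group each exit with the following head. By (5), each group has mass zero. The queue of stage $\ell+1$ outweighs all later queues, so the vote is positive. The first group has moment at most $-\lambda$, and all other positive contributions total less than $\lambda/2$. Hence the drift is negative.

### 5.3 Carrying Out an Advance

Suppose entry $r$ may advance from $s\ne0$. The lower bounds and the increasing spacings put its right midpoint beyond the bump at $s^+$. For the bait, this uses $c_{r+1}>10+10\eta$. By (6), the vector reaches $s^+-\operatorname{tol}(s^+)$ in time $O(1)$, and we update $c$.

For an advance from the gate, write $q_0$ for the two gate bumps, and define

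$$G(m)=-\int_{-\infty}^m q_0,\qquad e(m)=-\int_{-\infty}^m xq_0(x)\,dx.$$

Then $-\beta\le G\le Q$ and $|e|\le3Q\varepsilon$. A vector $X<-3\varepsilon$ whose cell contains just the part of the gate below $m$ has

$$v_X\ge|G(m)|\,|X|-3Q\varepsilon. \tag{9}$$

Let $Y\le z_1-\zeta$ be the advancing vector, $X$ its predecessor, and $m$ their midpoint. The cell of $Y$ contains the bump at $z_1$. If $|m|>2\varepsilon$, or there is no predecessor, (6) applies.

If $|m|\le2\varepsilon$, the vote of $Y$ is positive, and
$$v_Y\ge\zeta\nu-(\beta+G)Y-3Q\varepsilon.$$
When $Y>10\varepsilon$, add (9) and use $\big||X|-Y\big|\le4\varepsilon$. When $Y\le10\varepsilon$, all gate contributions to both drifts are $O(\varepsilon)$. In either case (3) gives

$$\dot m\ge\zeta\nu/4\qquad(|m|\le2\varepsilon). \tag{10}$$

So the midpoint spends only time $O(\varepsilon)$ in this interval, and this advance also takes time $O(1)$.

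### 5.4 The Lower Bound at the Gate

A vector at the gate may be repelled to the left, and we must show that this effect does not accumulate with $k$. Left of $-3\varepsilon$, its drift is at least $-3Q\varepsilon$. The drift is nonnegative unless its right midpoint lies in the positive gate bump.

A vector that has completed a passage is alone at the gate, so it keeps its bound. In a roomy stage, the initial advances empty the gate in time $O(1)$, so the displacement to the left is $O(\varepsilon)$. It remains to treat the initial gate vectors of a full stage.

While the target contains $0$, all sites from the gate to the bait are occupied. An opening of the next gate removes at most one occupied site beyond the bait, and one advance from the bait restores that number. Thus each opening permits at most one advance from each site up to the bait. We list the advance from $0$, if there is one, last.

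By Sections 5.5 and 5.6, each list is completed before the next such opening, and its other advances take at most a time $\tau^\circ$ independent of $\nu$, $\beta$, $\varepsilon$ and $k$. We require

$$\nu<\zeta/(8\tau^\circ).$$

The released vector $Y$ starts at or below $\zeta/8$. Its successor stays below $z_2+\zeta$, so $\dot Y\le\nu$ on $[\zeta/8,\zeta/4]$. Consequently, its successor's advance is complete before $Y$ reaches $\zeta/4$, and (10) holds from then on.

Call a maximal time interval an *episode* if, throughout it, an adjacent pair $X,Y$ in the stage has $|m|\le2\varepsilon$ and $Y\ge\zeta/4$. By (7), $Y$ must be the released vector. By (10), an episode lasts time $O(\varepsilon)$, during which $X$ moves left by at most $O(\varepsilon^2)$. An episode of positive length begins in one of two ways.

- It begins with $Y=\zeta/4$. Then $X\ge-\zeta/2$ throughout.
- It begins with $m=-2\varepsilon$. Before $X$ can be repelled, $m$ must cross $[-\varepsilon/2,\varepsilon/2]$. Speeds are bounded, so this takes time at least a constant times $\varepsilon$. During that time $\dot X\ge Q\zeta/8$. The gain exceeds the later loss, so $X$ never falls below its starting point.

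A vector left of $-\zeta/2$ can have negative velocity only if its block ends with the vector $X$ of an episode. Hence no vector of the stage crosses $-\zeta/2$.

### 5.5 The Passage

Suppose gate $j$ opens. Let $T\le S$ be the last two vectors of stage $j-1$ and $R$ the first vector of stage $j$. Section 5.6 shows that the gate is enabled, that the lower entries of $S$ and $R$ are the exit and the anchor, that the lower entry of $T$ is at least $y_J$, and that the lower entry after $R$ lies beyond the bait.

Use the coordinates of stage $j$, write $\eta_-=\eta_{j-1}$, and put

$$m=\frac{S+R}2,\qquad u=S+\bar x,\qquad d=-\bar x-T.$$

At the opening, $m=-2\varepsilon$ and $-5\varepsilon\le u\le w$. Throughout, $-w\le d\le Q/45$. We call $S$ *free* if $u-d>2w$, which means that its cell misses the exit.

While $S\le0$, the anchor keeps $R$ in $[0.8,1+4b]$. Thus the right midpoint of $R$ stays between the bait and the queue, and the checks for later vectors are unaffected. For $|m|\le2\varepsilon$ we have $u\le0.21$ and

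$$\dot R=\mu(\bar x-R)-GR+e. \tag{11}$$

Let $g$ be the integral of $(S-x)|q(x)|$ over the part of the exit left of the cell of $S$. Then $0\le g\le\mu(u+w)_+$, and $g>0$ implies $u-d>-2w$. For $m\le\varepsilon/2$ the cell of $S$ contains only negative mass, and $G\ge0$. By (5),

$$\dot S=-\mu u+g-GS+e,\qquad \dot m=-(\mu+G)m+\frac g2+e. \tag{12}$$

*Entering the gate.* For $m\le-\varepsilon/4$, (12) gives $\dot m\ge\varepsilon/5$. So $m$ crosses the negative bump within time $10$ of the opening and does not return. The crossing itself takes time at most $10w/\varepsilon\le10\varepsilon$. Hence $-6\varepsilon\le u\le2\varepsilon$ until it is complete.

*Leaving the exit.* From then until $m$ first reaches $\varepsilon/2$, at a time $t_1$, we have $G=Q$. If the cell of $S$ meets the exit, then $u\le d+2w$, and the exit pulls it back by at most $Q/30$. The leftward speed of $T$ is at most $\eta_-\le Q/1000$. Therefore

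$$\dot u\ge Q/2,\qquad \dot u-\dot d\ge Q/3. \tag{13}$$

In particular, $t_1$ occurs within time $10+1/Q$ of the opening.

Let $t_0$ be the last time before $t_1$ at which $m=\varepsilon/4$. On $[t_0,t_1]$, (12) gives $\dot m\le g/2-\varepsilon/5$. Thus $g(t_0)>0$, and
$$\dot m\le0.51(u+w)\le1/8$$
on this interval. It follows that $t_1-t_0\ge2\varepsilon$. Also, by (13),
$$\frac\varepsilon4\le0.51\int_{t_0}^{t_1}(u+w)\,dt\le\frac{0.51}{Q}\big(u(t_1)+w\big)^2.$$
We conclude that

$$u(t_1)-d(t_1)\ge Q\varepsilon/2,\qquad u(t_1)\ge\tfrac12\sqrt{Q\varepsilon}. \tag{14}$$

We next check that $T$ cannot hand the exit back. If $T$ began in the exit, then $|d|\le w$ throughout.

Otherwise its target before the opening was $y_J$. Then $d\ge18\eta_-$ until its cell first meets the exit, so $u(t_1)\ge17\eta_-$. While $S$ is free, (6) gives $d\le\max\{d(t_1),2\eta_-\}$.

In both cases, $S$ remains free as long as $u\ge u(t_1)-Q\varepsilon/4$.

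*Changing the decision.* While this holds and $\varepsilon/2\le m\le2\varepsilon$, (9) and (11) give

$$\dot u\ge-3Q\varepsilon,\qquad 2\dot m\ge u-5\varepsilon\ge\tfrac14\sqrt{Q\varepsilon}.$$

Thus $m$ reaches $2\varepsilon$ in time $O(\sqrt\varepsilon)$, while $u$ loses only $O(\varepsilon^{3/2})$. So $S$ does remain free. Its cell now contains the whole gate, and its vote has become positive.

*Reaching the gate.* The last inequality also prevents $m$ from falling below $2\varepsilon$. Hence $\dot S\ge\beta|S|$. Once $S\ge-1/2$, its cell contains $z_1$ as well. So $\dot S\ge\beta/2$ until $S=0$.

On the other hand, $\dot S\le\zeta b$, whereas $\dot R\ge b$ when $R\le1$. Therefore $R\ge1$ when $S$ reaches $0$, and both suspended bounds are restored. The passage takes time $O(1)$. From $t_1$ on, the cell of $T$ extends beyond the exit, so its advance to the exit can proceed.

### 5.6 The Times of the Openings

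By Sections 5.3 and 5.5, all advances listed for stage $j$ at a given time are completed within a further time $\tau_j=O(1)$.

An opening requires $R\ge\bar x-5\varepsilon$ and $u\ge-5\varepsilon$. If the gate is not enabled, (7) gives

$$R\le\bar x-b\quad\text{or}\quad u\le-\eta_-^2/10, \tag{15}$$

so the gate is closed. The first alternative also keeps gate $\ell+1$ closed forever.

Condition (15) holds at time zero, at the moment a gate becomes enabled, and just after an opening, for the new pair of vectors. Now $R$ obeys (8). Likewise $\dot u\le\mu(w-u)$ near the exit, since only the exit can pull $S$ to the right. The gate therefore stays closed for a time at least

$$\mu^{-1}\log(1/\varepsilon)-O(1).$$

Choose $\varepsilon_j$ so that this exceeds both $\tau_{j-1}$ and $\tau_j$, in common units. Then the lower placements catch up before the opening. This supplies the assumptions of Section 5.5 and the separation of openings used in Section 5.4.

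Conversely, an enabled gate remains enabled until it opens. Once the lower placements have caught up, equality holds in (8), and $\dot u\ge-\mu u$ whenever $u<-w$. Hence the midpoint reaches $-2\varepsilon$ in a time bounded independently of the path.

Each opening moves a vector to the next stage, so there are at most $k\ell$ openings. This proves the Proposition. ∎

### 5.7 Remarks on the Final State

Suppose some stage $j$ is primed at time $t^*$. If $j\ge2$, stage $j-1$ is not loaded, because gate $j$ is not enabled. Its placement is therefore $(1,11)$, which is primed. By induction, all earlier stages have this placement.

Suppose also that no final placement contains $0$. Then Section 5.2 verifies (4) on a neighborhood of the final box. Each sign there was obtained in one of two ways. Either the cell contains at most one pattern, on one side of the vector, or the inequality is strict and $M_r$ is bounded away from zero. Both persist under the training law for small $\delta$.

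There are finitely many possible final boxes. By Lemmas 1 and 2, in the limit $\delta\to0$ the algorithm eventually stays in a small neighborhood of one of them. There both bumps of the first gate lie in $V_1$, and one of them is misclassified. Hence

$$L_n\ge\frac{Q_1}{2Q_1+2}\qquad\text{for all large } n. \tag{16}$$

## 6 Decision Error

**Proof of Theorem 1:**

*The densities.* Choose $Q_1$ so that (16) is at least $\frac12-\gamma$. Take $Q_j=1/100$ for $j\ge2$, take $K_j=4$, and use the same queue sites and $\eta$ in every stage. Divide the stages into consecutive blocks, with $\lambda_j=10^{-3-i}$ in block $i$.

The remaining parameters of a stage can be chosen in terms of nearby stages only. Thus, in its own units, a stage of block $i$ has derivatives through order $i$ bounded by a constant $C_i$ independent of the block lengths.

Let $\kappa_j$ be the mass unit, and take $2^{-j}$ as the length unit. The actual derivatives are at most $C_i\kappa_j2^{j(i+1)}$. Since $\kappa_{j+1}\le\lambda_j\kappa_j$, the quantity $\kappa_j2^{j(i+2)}$ decreases geometrically through blocks $i$ and $i+1$. Make block $i$ so long that
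$$C_{i+1}\kappa_j2^{j(i+2)}\le1/i$$
throughout block $i+1$. All derivatives then tend to zero at the accumulation point, so both densities are $C^\infty$. By lengthening the blocks, we may also assume that stage $j$ has $O(j)$ bumps.

*Part (a).* Put $\ell_0=\lceil\log_2k\rceil$ and $\ell=\ell_0+\lfloor k/3\rfloor$. Make stages $\ell_0+1,\dots,\ell$ sparse, and put one vector in the anchor of stage $\ell+1$.

At least $k/3-1$ vectors remain for the $O(\log^2k)$ bumps of the first $\ell_0$ stages. Give each bump two vectors, distribute the rest in proportion to length up to rounding, and space them evenly in the interiors. Their cells meet the support in sets of diameter $O(1/k)$. So do the other cells, since the later stages span a length $O(2^{-\ell_0})$. Every cell has nonzero signed mass. These properties persist in a small open neighborhood.

*Part (c).* The sparse stages cannot all end congested, because $4\lfloor k/3\rfloor>k$. By Section 5.7, all full stages end in the placement $(1,11)$. The target of a sparse stage never contains $0$ or a repeated site. Therefore (16) holds.

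Near the final box, every midpoint lies in a fixed gap between bumps, and every $M_r$ is nonzero. The drift is thus exactly $-|M_r|(\theta_r-\theta_r^*)$, where $M_r$ and the signed centroid $\theta_r^*$ are constants determined by the training law. While the run stays there, each coordinate follows a stable linear recursion with bounded martingale noise. It converges almost surely on that event, because $\sum\alpha_n=\infty$ and $\sum\alpha_n^2<\infty$. The limit is locally asymptotically stable.

*Part (b).* We give a box that contains the initial codebook and satisfies (4) with the decisions fixed. Use the coordinates of stage $\ell_0+1$. Let $S$ be the last vector in the preceding exit and $R$ the next vector. Impose the following bounds.

- Vectors in the exit of stage $\ell_0$ have lower bound $-\bar x-2\eta$. Their upper bound is $-\bar x+w$, except that $S\le-1/2$.
- Every other vector of the first $\ell_0$ stages stays in its own bump.
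- $0.8\le R\le1+4b$.
- Later vectors keep their initial bounds (7).

Near this box, vectors with different decisions never meet, so Lemma 2 applies to the plain algorithm.

A vector in the second item sees only its own bump. At the lower bound in the first item, the cell has no mass to the left and does not reach the gate, since $4b<\eta$. At the upper bound $-\bar x+w$, the cell contains only exit mass, to the left.

Just above $-1/2$, the cell of $S$ contains the whole gate and some of the ramp. Its decision is still the negative pattern, so its drift is strictly negative. The anchor gives $R$ a strictly inward drift at both bounds. All later gates are closed by (15), and Section 5.2 applies to the later vectors, whose fixed decisions agree with the vote.

In the limit $\delta\to0$ the run stays near this box. The first $\ell_0$ stages are then always classified correctly, and the others have total probability $O(1/k)$. ∎

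## 7 Initialization from the Observations

We use several chains, so that for each large $k$ all but one of them have a roomy stage in the right place. The next lemma keeps the chains apart.

**Lemma 3** *Suppose $q$ has compact support, $\int q\ne0$, and the initial vectors lie in the support. There is a bounded interval, depending only on $q$, which in the limit $\delta\to0$ contains all vectors of the modified algorithm forever.*

**Proof:** We may assume that the support lies in $[-1,1]$. Let $X\le0<Y$ be the nearest vectors on the two sides of $0$, infinite if absent. Put
$$H=\min\{Y-X,\ 2Y+4,\ 2|X|+4\}.$$
When $H$ is large, both vectors are at distance at least $(H-4)/2$, and their cells contain all the mass. If the second or third term is minimal, the corresponding cell alone contains it.

A vector at distance $D$ drifts toward $0$ with speed at least $|M_r|D-1$. Hence, for small $\delta$, the minimal term has negative drift whenever $H$ exceeds a constant $H_0$. The proof of Lemma 2, applied to $(H-H_0)_+^2$, shows that $H\le H_0+1$ forever in the limit $\delta\to0$. On that event, a vector farther than $(H_0+5)/2$ from $0$ is never updated. ∎

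**Proof of Theorem 2:**

Choose an integer $P$ and a number $Q_1$ with
$$\Big(1-\frac1P\Big)\frac{Q_1}{2Q_1+2}\ge\frac12-\gamma.$$
We build $P$ chains, each of probability $1/P$ and each with $\lambda_1=10^{-4}$.

Suppose that in one chain the sites and masses of the stages before $\ell$ have been chosen, together with $Q_\ell$ and $\lambda_\ell$. Consider the bumps of those stages, the anchor and exit of stage $\ell$, and the anchor of stage $\ell+1$. Their probabilities have positive lower bounds independent of later choices. Choose $k_\ell\ge\ell$ so that $k_\ell$ observations hit all of them with probability at least $1-1/\ell$.

Next choose $K_\ell$ larger than every $k_i$ and $K_i$ chosen so far in any chain, and set

$$Q_{\ell+1}=\lambda_{\ell+1}=\min\Big\{Q_\ell,\ \frac{10^{-4}}{\ell K_\ell}\Big\}.$$

Complete stage $\ell$ as in Section 4. Apart from the bumps just listed and the gate of stage $\ell$, the chain has probability at most $10Q_{\ell+1}$. Thus, for $k_\ell\le k\le K_\ell$, with probability at least $1-2/\ell$ its initial vectors are as in Section 5, with stage $\ell$ roomy and all earlier stages full.

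Carry out these steps for the chains in rotation, choosing $K_\ell$ and then $k_{\ell+1}$ in each turn. The exceptional intervals $(K_\ell,k_{\ell+1})$ of different chains are then disjoint. So for every large $k$, at least $P-1$ chains have the required form, with probability tending to one as $k\to\infty$. With probability tending to one, every chain also contains a vector.

Each chain has positive signed mass, since its first head dominates and every exit cancels the following head. Place the chains so far apart that the intervals of Lemma 3, enlarged to contain the supports, are separated by more than their lengths.

Run the algorithm separately on each chain, ignoring observations from the others. The preceding arguments apply unchanged, since ignored observations only rescale the drift. By Lemma 3, in the limit $\delta\to0$ these separate runs coincide forever with the joint run.

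A roomy stage is always primed, so Section 5.7 applies to each of the $P-1$ chains. Each contributes at least $Q_1/\big(P(2Q_1+2)\big)$ to the error for all large $n$. ∎

## 8 Discussion

We have shown that repeating the majority vote can carry LVQ from an almost perfect classifier to a stable classifier that is hardly better than guessing, on a smooth problem where fixed decisions cause no harm. The vote is optimal for each fixed partition, but it also allows vectors to migrate across class boundaries. Smooth densities, compact support and small initial cells on the support are therefore not enough to justify treating the modified algorithm as a gradient method over long times.

The examples have infinitely many class boundaries, and the proofs require very long training, very small steps and very large samples. We make no claim for a prescribed relation such as $N=k^2$. The codebooks of Theorem 1 are specially chosen, and the densities of Theorem 2 are not asserted to be bounded. Our results leave open whether the same loss can occur for smooth densities with random or uniform-grid initialization.

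## 9 References

J. S. Baras & A. LaVigna [1990], "Convergence of a Neural Network Classifier," Technical Report TR 90-12, Systems Research Center, University of Maryland.

M. Benaïm, J. Hofbauer & S. Sorin [2005], "Stochastic Approximations and Differential Inclusions," *SIAM Journal on Control and Optimization* 44, 328–348.

M. Biehl, A. Ghosh & B. Hammer [2007], "Dynamics and Generalization Ability of LVQ Algorithms," *Journal of Machine Learning Research* 8, 323–360.

S. Dasgupta, G. Mahajan & G. So [2022], "Convergence of Online k-Means," arXiv:2202.10640.

L. Devroye, L. Györfi & G. Lugosi [1996], *A Probabilistic Theory of Pattern Recognition*, Springer, New York, NY.

L. Györfi & R. Weiss [2021], "Universal Consistency and Rates of Convergence of Multiclass Prototype Algorithms in Metric Spaces," *Journal of Machine Learning Research* 22; arXiv:2010.00636.

T. Kohonen [1986], "Learning Vector Quantization for Pattern Recognition," Technical Report TKK-F-A601, Helsinki University of Technology.
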